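\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}_N}
\newcommand{\rve}{\mathbf{e}}
\newcommand{\rvs}{\mathbf{s}}
\newcommand{\rvx}{\mathbf{x}}
\newcommand{\rvy}{\mathbf{y}}
\newcommand{\class}{$\mathcal{S}$}

\title{PAC-Bayes Bounds for Stable Dynamical Systems:\\
A Short Proof Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give an elementary proof of the PAC-Bayes bound of Eringis, Leth, Tan, Wisniewski and Petreczky for stable dynamical systems, such as recurrent neural networks (RNNs), learned from a single trajectory. For a sample of length $N$, we sort the noise variables that drive the data by their time index modulo $N$. The steady-state loss then becomes a function of $N$ independent blocks, each of influence $O(1/N)$, and the bounded differences inequality applies. No mixing coefficient and no concentration inequality for dependent variables is needed. The original statement omits two normalisations on which its proof relies, and we show that it is false without either of them. We 1) prove a bound under the original assumptions alone, 2) deduce the original inequality, with its printed constants and half the failure probability, under the two normalisations, and 3) show that these can always be arranged without changing the predictors.
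\end{abstract}

\section{Introduction}

PAC-Bayesian inequalities control the generalisation gap simultaneously for all posterior distributions on a class of models, see \cite{Alquier}. Eringis et al.\ \cite[Theorem 5.1]{Eringis} gave such an inequality for stable non-linear state-space models trained on one time series.

\textbf{Contribution.}
We give a self-contained proof of their bound which uses only independence of the noise, geometric series and Hoeffding's lemma, followed by the usual change of measure. It produces an inequality (Theorem~\ref{thm:main}) from which theirs follows by Cauchy--Schwarz (Corollary~\ref{cor:orig}).

One qualification is necessary. Read literally, \cite[Theorem 5.1]{Eringis} is false: its constants miss the fluctuation of the labels and a possible offset of the hidden state. Section~\ref{sec:example} has a counterexample for each. We recover the printed inequality under two conditions used implicitly in \cite{Eringis}. For all remaining systems we recover it after raising one constant to $1$ and moving the origin of the state space. Thus no generator, predictor, loss, prior or learning rate allowed in \cite{Eringis} is excluded.

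\textbf{Motivation.}
The data in this problem are generated from independent noise. The original proof passes from independence to weak dependence. It shows that the system class is closed under series connection, represents outputs as Bernoulli shifts, estimates the mixing coefficients of labels and predictions, and invokes Rio's inequality \cite{Rio} in the form given in \cite{AW}. Working with the noise itself makes these steps unnecessary.

\textbf{PAC and PAC-Bayesian bounds for state-space models.}
The closest subsequent works are \cite{PAL}, which treats linear systems with sub-Gaussian noise and refines the constants for bounded noise, and \cite{PLLD}, which derives uniform PAC bounds, with a streamlined proof, for a subclass of the systems of \cite{Eringis}. Both still rely on weak dependence and Rio's inequality. In contrast, we use neither. From \cite{Eringis} we retain the setting, the comparison of the empirical loss with a steady-state loss, and the geometric estimate of their difference.

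\textbf{Concentration for functions of independent noise.}
Measuring dependence by altering the underlying noise is a standard idea, see \cite{Wu}, and the bounded differences inequality is found in \cite{McDiarmid}. In \cite{GL} a version of it is applied to random fields, after approximating them by functions of finitely many independent variables. Concentration of ergodic sums in terms of the summed influences of the coordinates is also known. It is obtained from a concentration bound for functions of infinitely many coordinates together with Young's convolution inequality, see \cite[Section 4.3]{CGT} and \cite[Lemma A.1]{CMRU}. We claim no novelty for estimates of that type. Our grouping replaces both the passage to infinitely many coordinates and Young's inequality by one counting observation, and we have not seen it used for this purpose. It recalls Hoeffding's treatment of $m$-dependent sums \cite{Hoeffding}, but there the summands are grouped, and the memory must be finite.

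\textbf{Outline.}
Section~\ref{sec:problem} presents the learning problem and the idea of the proof. Sections~\ref{sec:class} and~\ref{sec:assumptions} recall the systems and assumptions of \cite{Eringis}. The results are in Section~\ref{sec:results} and the counterexamples in Section~\ref{sec:example}. Appendix~\ref{sec:appendix} contains the complete proof.

\textbf{Notation.}
Bold letters denote random vectors, $\|\cdot\|$ is the Euclidean norm, and $0^0=1$. We write $\E$ for expectation over the data and $E_\rho$ for integration over $\theta$ against a density $\rho$. Numbered statements of \cite{Eringis} refer to its arXiv version.

\section{Problem Formulation and PAC-Bayes Setting}\label{sec:problem}

We observe inputs $\rvx(t)\in\mathbb X$ and labels $\rvy(t)\in\mathbb Y$ at times $t=0,\dots,N-1$. A predictor with parameter $\theta\in\Theta$ computes an estimate $\hat\rvy_\theta(t|0)\in\mathbb Y$ of $\rvy(t)$ from $\rvx(0),\dots,\rvx(t)$. For a loss $\ell:\mathbb Y\times\mathbb Y\to[0,\infty)$, its \emph{empirical loss} and \emph{generalisation loss} are
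\[
\hL(\theta)\triangleq\frac1N\sum_{t=0}^{N-1}\ell(\rvy(t),\hat\rvy_\theta(t|0)),
\qquad
\cL(\theta)\triangleq\lim_{t\to\infty}\E\,\ell(\rvy(t),\hat\rvy_\theta(t|0)).
\]
Existence of the limit is part of what we prove. Fix a prior density $\pi$ on $\Theta$ which does not depend on the data. Let $\mathcal M_\pi$ be the set of densities absolutely continuous with respect to $\pi$, and put $\KL(\rho\|\pi)\triangleq E_\rho\ln(\rho/\pi)$.

\begin{Theorem}[Informal theorem]\label{thm:informal}
Suppose that a stable system generates the data from bounded i.i.d.\ noise, the predictors are uniformly stable, and the loss is Lipschitz. Then there are constants $G_1,G_2$ such that, for each $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\forall\rho\in\mathcal M_\pi:\quad
E_\rho\cL\le E_\rho\hL+\frac{\KL(\rho\|\pi)+\ln(1/\delta)}{\lambda}
+\frac{\lambda G_1+G_2}{N}.
\]
\end{Theorem}

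For a fixed posterior of finite divergence, $\lambda=\sqrt N$ gives the rate $O(1/\sqrt N)$.

\paragraph{Proof strategy}
The following standard lemma, see e.g.\ \cite[Theorem 3]{Germain}, reduces the problem to an exponential moment for a single predictor.

\begin{lemma}[Change of measure]\label{lem:change}
Let $U(\theta)$ be a bounded random function, jointly measurable in $\theta$ and the data, and let $\psi$ be measurable with $\E e^{U(\theta)}\le\psi(\theta)$ for every $\theta$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\forall\rho\in\mathcal M_\pi:\quad
E_\rho U\le\KL(\rho\|\pi)+\ln\frac1\delta+\ln E_\pi\psi .
\]
\end{lemma}

Up to an error $O(1/N)$, the empirical loss equals the average loss $V_N$ of the predictor in steady state. This average depends on the whole infinite past of the noise. Suppose that we alter the noise at \emph{all} times congruent to $r$ modulo $N$. For each lag $m$, exactly one of the sample times $t=0,\dots,N-1$ satisfies $t-m\equiv r$. Each lag is therefore counted once, and $V_N$ moves by at most $1/N$ times the total influence of all lags, which is finite by stability. The $N$ residue classes are independent, so $V_N$ concentrates like an average of $N$ independent observations.

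\section{Class of Dynamical Systems}\label{sec:class}

A system $S$ consists of bounded subsets $\mathbb S,\mathbb V,\mathbb O$ of Euclidean spaces and maps $f:\mathbb S\times\mathbb V\to\mathbb S$, $g:\mathbb S\times\mathbb V\to\mathbb O$. Its state $s$, input $v$ and output $o$ obey
\[
s(t+1)=f(s(t),v(t)),\qquad o(t)=g(s(t),v(t)).
\]

\begin{Definition}[Class \class{} system \cite{Eringis}]
The system $S$ is of class \class{}, with constants $C\ge1$, $\tau\in[0,1)$ and $L_v,L_{g,s},L_{g,v}>0$, if it has the following three properties.

\textbf{(Convergence)} Each input $v:\Z\to\mathbb V$ admits exactly one state trajectory $s_v:\Z\to\mathbb S$, called the steady state. A trajectory $s$ with the same input, started at any time $t_0$ from any state, satisfies
\begin{equation}\label{eq:conv}
\|s(t)-s_v(t)\|\le C\tau^{t-t_0}\|s(t_0)-s_v(t_0)\|,\qquad t\ge t_0 .
\end{equation}

\textbf{(Robustness)} For all inputs $v,v':\Z\to\mathbb V$ and all $t$,
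\begin{equation}\label{eq:rob}
\|s_v(t)-s_{v'}(t)\|\le L_v\sum_{k\ge1}\tau^{k-1}\|v(t-k)-v'(t-k)\| .
\end{equation}

\textbf{(Lipschitz output)} For all $\xi,\xi'\in\mathbb S$ and $u,u'\in\mathbb V$,
\begin{equation}\label{eq:lip}
\|g(\xi,u)-g(\xi',u')\|\le L_{g,s}\|\xi-\xi'\|+L_{g,v}\|u-u'\| .
\end{equation}
\end{Definition}

The motivating examples are RNNs whose state update is a contraction. Let $o_v(t)\triangleq g(s_v(t),v(t))$ be the steady-state output. Substituting \eqref{eq:rob} into \eqref{eq:lip} gives
\begin{equation}\label{eq:fade}
\|o_v(t)-o_{v'}(t)\|\le\sum_{k\ge0}a(k)\,\|v(t-k)-v'(t-k)\|,
\end{equation}
with \emph{weights} $a(0)=L_{g,v}$ and $a(k)=L_{g,s}L_v\tau^{k-1}$ for $k\ge1$. The \emph{gain} of $S$ is their sum,
\[
G(S)\triangleq\sum_{k\ge0}a(k)=L_{g,v}+\frac{L_{g,s}L_v}{1-\tau}.
\]

\section{Assumptions on Data and Predictors}\label{sec:assumptions}

We work under Assumptions 4.1--4.4 of \cite{Eringis}, which we group as follows.

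\begin{Assumption}[Data generator]\label{as:gen}
The process $(\rvy,\rvx)$ is the steady-state output of a class \class{} system $S_g$ whose input $(\rve(t))_{t\in\Z}$ is i.i.d., with $\|\rve\|_\infty\triangleq\operatorname{ess\,sup}\|\rve(0)\|<\infty$.
\end{Assumption}

The two data constants, denoted $B^{\mathbf q}$ and $\bar\theta^{\mathbf q}_\infty(1)$ in \cite[Lemma 4.1]{Eringis}, are
\[
B\triangleq2\|\rve\|_\infty G(S_g),\qquad
\bar\theta_\infty\triangleq2\|\rve\|_\infty
\frac{L_{g,s}(S_g)L_v(S_g)}{(1-\tau(S_g))^2}.
\]
For us these formulas are only definitions; we do not use that lemma.

\begin{Assumption}[Predictors]\label{as:pred}
The set $\Theta\subset\mathbb R^{n_\theta}$ is compact. For each $\theta\in\Theta$, the prediction $\hat\rvy_\theta(t|0)$ is the output of a class \class{} system $S_\theta$ with input $\rvx$, started at time $0$ in the state $\hat s_\theta$. These systems share the state set $\mathbb S$, input set $\mathbb X$ and output set $\mathbb Y$. Their maps $f_\theta(s,x)$, $g_\theta(s,x)$ and initial states $\hat s_\theta$ are continuous in $(s,x,\theta)$.
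\end{Assumption}

We write $C(\theta),\tau(\theta),\dots$ for the constants of $S_\theta$. As they are integrated against $\pi$, they are understood to be measurable in $\theta$. Put $G_\theta\triangleq G(S_\theta)$, and let $\rvs_\theta(t)$ be the steady state of $S_\theta$ for the input $\rvx$.

\begin{Assumption}[Loss]\label{as:loss}
For all $y,y',z,z'\in\mathbb Y$,
$|\ell(y,z)-\ell(y',z')|\le L_\ell(\|y-y'\|+\|z-z'\|)$.
\end{Assumption}

This holds in particular if $\ell$ is $L_\ell$-Lipschitz for the Euclidean norm of the pair. The value of $L_\ell$ is used for one $\theta$ at a time, and only on outputs of $S_g$ and $S_\theta$. Hence it may depend on $\theta$, as in \cite{Eringis}.

\section{Results}\label{sec:results}

We first state the bound in the form produced by the proof.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:gen}--\ref{as:loss} hold. Let $R_\theta$ be any deterministic bound, measurable in $\theta$, with $\|\hat s_\theta-\rvs_\theta(0)\|\le R_\theta$ almost surely; the diameter of $\mathbb S$ is one choice. Define
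\[
K_\theta\triangleq L_\ell B(1+G_\theta),\qquad
D_\theta\triangleq\frac{L_\ell C(\theta)L_{g,s}(\theta)R_\theta}{1-\tau(\theta)} .
\]
For every $N\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $\rho\in\mathcal M_\pi$ satisfy
\begin{equation}\label{eq:main}
E_\rho\cL\le E_\rho\hL+\frac1\lambda\left[\KL(\rho\|\pi)+\ln\frac1\delta
+\ln E_\pi\exp\left\{\frac{\lambda^2K_\theta^2}{8N}+\frac{\lambda D_\theta}{N}\right\}\right].
\end{equation}
\end{Theorem}

The assertion of \cite[Theorem 5.1]{Eringis} is that, for $\lambda>0$ and $\delta\in(0,1/2]$, with probability at least $1-2\delta$, all $\rho\in\mathcal M_\pi$ satisfy
\begin{equation}\label{eq:orig}
E_\rho\cL\le E_\rho\hL+\frac1\lambda\left[\KL(\rho\|\pi)+\ln\frac1\delta
+\frac12\ln E_\pi\widehat\Psi_1+\frac12\ln E_\pi\widehat\Psi_2\right],
\end{equation}
where, with $H_\theta\triangleq L_{g,s}(\theta)L_v(\theta)/(1-\tau(\theta))^2$,
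\begin{align*}
\widehat\Psi_1(\theta)&\triangleq\exp\left\{\frac{2\lambda^2L_\ell^2}{N}
\bigl(B(G_\theta+H_\theta)+\bar\theta_\infty G_\theta\bigr)^2\right\},\\
\widehat\Psi_2(\theta)&\triangleq\exp\left\{\frac{2\lambda L_\ell C(\theta)}{N}
\left(2BH_\theta+\frac{\|\hat s_\theta\|L_{g,s}(\theta)}{1-\tau(\theta)}\right)\right\}.
\end{align*}

\begin{corollary}[The bound of Eringis et al.]\label{cor:orig}
Let Assumptions~\ref{as:gen}--\ref{as:loss} hold, and let $N\ge1$, $\lambda>0$, $\delta\in(0,1)$.

\textbf{(a)} Suppose that for every $\theta$
\[
\text{\rm(N1)}\quad G_\theta\ge1,\qquad\qquad
\text{\rm(N2)}\quad\|\rvs_\theta(0)\|\le\frac{2BL_v(\theta)}{1-\tau(\theta)}\quad\text{almost surely}.
\]
Then, with probability at least $1-\delta$, inequality \eqref{eq:orig} holds for all $\rho\in\mathcal M_\pi$.

\textbf{(b)} Without {\rm(N1)} and {\rm(N2)}, the same conclusion holds with $G_\theta$ replaced by $\max\{1,G_\theta\}$ and $\|\hat s_\theta\|$ by $\|\hat s_\theta-c_\theta\|$. Here $c_\theta$ is the steady state of $S_\theta$ at time $0$ for any deterministic input $\bar x:\Z\to\mathbb X$ such that $\|\rvx(t)-\bar x(t)\|\le2B$ almost surely for all $t$. Such an input always exists.
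\end{corollary}

Part (b) amounts to enlarging $L_{g,v}(\theta)$, which is only an upper bound, and measuring the state from $c_\theta$. Neither operation changes any prediction or loss, so (N1) and (N2) do not restrict the class of predictors.

\begin{Remark}[Where the original proof uses (N1) and (N2)]
The proof of \cite[Lemma A.1]{Eringis} applies the weights of the predictor to the map from the data to the pair of prediction and label. This map copies the current label, which forces $L_{g,v}(\theta)\ge1$, and hence {\rm(N1)}, unless $\mathbb Y$ is a single point. The proof of \cite[Lemma A.2]{Eringis} uses the estimate {\rm(N2)}, whereas \eqref{eq:rob} controls only differences of states. In later work, the analogue of the factor $1+G_\theta$ appears in \cite{PAL}, and \cite{PLLD} assumes $f(0,0)=0$ and $g(0,0)=0$.
\end{Remark}

\paragraph{Discussion on the error bound}
\textbf{(1)} Theorem~\ref{thm:informal} follows from \eqref{eq:main} with $G_1=\sup_\theta K_\theta^2/8$ and $G_2=\sup_\theta D_\theta$. Uniform stability means that these suprema are finite.

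\textbf{(2)} As $\tau(\theta)\to1$ with the other constants fixed, the coefficient of $\lambda^2/N$ grows like $(1-\tau(\theta))^{-2}$ in \eqref{eq:main}, compared with $(1-\tau(\theta))^{-4}$ in \eqref{eq:orig}.

\textbf{(3)} The mixing constant $\bar\theta_\infty$ is absent from \eqref{eq:main}. The memory of the data still matters, since $B$ contains the gain of the generator.

\section{Illustrative Examples}\label{sec:example}

We show that neither (N1) nor (N2) can be deleted from Corollary~\ref{cor:orig}(a), even at confidence $1-2\delta$. In both examples $\Theta=[0,1]$, all parameters give the same predictor, and $\rho=\pi$ is uniform. Inputs, labels and noise lie in $[-1,1]$, and $\ell(y,z)=|y-z|$. Every system has $C=1$, $\tau=0$ and $L_v=1$. The generator has state set $\{0\}$ and constants $L_{g,v}=1$, $L_{g,s}=\varepsilon\in(0,1)$.

Fix an odd $N$, and take $\delta=1/8$ and $\lambda=5N$. In both examples $\widehat\Psi_1,\widehat\Psi_2\to1$ as $\varepsilon\to0$. Since $(\ln8)/5<1/2$, for small $\varepsilon$ the printed theorem would give
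\begin{equation}\label{eq:false}
\cL-\hL<\frac1{2N}\quad\text{with probability at least }\frac34 .
\end{equation}

\textbf{Fluctuating labels.}
Let $\rve(t)$ be uniform on $\{\pm1/2\}$, $\rvy(t)=\rve(t)+1/2$ and $\rvx(t)=0$. The predictor has state set $\{0\}$, output $0$, and $L_{g,s}=L_{g,v}=\varepsilon$. Then (N2) holds, $B=1+\varepsilon$, $G_\theta=2\varepsilon$ and $H_\theta=\bar\theta_\infty=\varepsilon$. Here $\cL=1/2$, and $N\hL$ is binomial with parameters $N$ and $1/2$. As $N$ is odd, $\cL-\hL\ge1/(2N)$ with probability $1/2$, contradicting \eqref{eq:false}.

\textbf{A bias in the state.}
Let $\rve(t)$ be uniform on $\{\pm\varepsilon\}$, $\rvy(t)=0$ and $\rvx(t)=\rve(t)$. The predictor has $\mathbb S=[0,1]$, $f_\theta\equiv1$, $g_\theta(s,x)=s$, $\hat s_\theta=0$ and $L_{g,s}=L_{g,v}=1$. Then $G_\theta=2$, so (N1) holds, while $H_\theta=1$, $B=2\varepsilon(1+\varepsilon)$ and $\bar\theta_\infty=2\varepsilon^2$. The predictions are $0,1,1,\dots$, so $\cL-\hL=1/N$ surely, again contradicting \eqref{eq:false}.

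\section{Conclusion}

Sorting the noise by residue modulo the sample size reduces the PAC-Bayes bound for class \class{} systems to a statement about $N$ independent variables. The argument removes the weak dependence theory from the proof, and it shows which normalisations the original constants require. It does use the boundedness of the noise, and it says nothing about weakly dependent data that are not generated from independent noise.

\appendix
\section{Appendix}\label{sec:appendix}

The argument proper is Lemma~\ref{lem:mgf}. Lemmas~\ref{lem:change} and~\ref{lem:bd} are classical, and we include their usual proofs so that nothing rests on a citation.

\subsection{Lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:change}}]
We may assume $E_\pi\psi<\infty$. By Tonelli's theorem and Markov's inequality, $E_\pi e^U\le\delta^{-1}E_\pi\psi$ with probability at least $1-\delta$. For every $\rho\in\mathcal M_\pi$ of finite divergence, Jensen's inequality gives
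$E_\rho U-\KL(\rho\|\pi)=E_\rho\ln(e^U\pi/\rho)\le\ln E_\pi e^U$.
For infinite divergence there is nothing to prove.
\end{proof}

\begin{lemma}[Bounded differences \cite{Hoeffding,McDiarmid}]\label{lem:bd}
Let $F$ be a real measurable function of $N$ independent random elements of arbitrary measurable spaces. If altering any one argument changes $F$ by at most $c$, then
$\E e^{\lambda(\E F-F)}\le e^{N\lambda^2c^2/8}$ for all real $\lambda$.
\end{lemma}

\begin{proof}
For $N=1$, the values of $F$ lie in an interval of length $c$. The function $\phi(\lambda)=\ln\E e^{\lambda(\E F-F)}$ has $\phi(0)=\phi'(0)=0$, and $\phi''(\lambda)$ is the variance of $F$ under the law with density proportional to $e^{-\lambda F}$. Hence $\phi''\le c^2/4$ and $\phi(\lambda)\le\lambda^2c^2/8$.

For $N>1$, let $\bar F$ be $F$ with its last argument integrated out. The case $N=1$, applied with the other arguments fixed, gives $\E e^{-\lambda F}\le e^{\lambda^2c^2/8}\,\E e^{-\lambda\bar F}$. As $\bar F$ has the same mean as $F$ and satisfies the hypothesis with $N-1$ arguments, induction completes the proof.
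\end{proof}

\begin{lemma}\label{lem:mgf}
In the setting of Theorem~\ref{thm:main}, for each $\theta$ the limit $\cL(\theta)$ exists, and for $\lambda>0$
\[
\E e^{\lambda(\cL(\theta)-\hL(\theta))}\le
\exp\left\{\frac{\lambda^2K_\theta^2}{8N}+\frac{\lambda D_\theta}{N}\right\}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb W$ be the set of input values of $S_g$ of norm at most $\|\rve\|_\infty$. After discarding a null set, $\rve\in\mathbb W^\Z$. For $e\in\mathbb W^\Z$, let $q_e=(y_e,x_e)$ be the steady-state output of $S_g$, and let $\hat y_e$ be that of $S_\theta$ for the input $x_e$. Put
\[
z_t(e)\triangleq\ell(y_e(t),\hat y_e(t)),\qquad
V_N(e)\triangleq\frac1N\sum_{t=0}^{N-1}z_t(e).
\]

\emph{Step 1: influence of the noise.}
Let $a(k)$ be the weights of $S_g$. Let $b(j)$ be the weights of $S_\theta$, with $1$ added at $j=0$ to account for the label, so that $\sum_jb(j)=1+G_\theta$. By Assumption~\ref{as:loss} and \eqref{eq:fade}, used first for $S_\theta$ and then for $S_g$,
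\begin{align}
|z_t(e)-z_t(e')|
&\le L_\ell\sum_{j\ge0}b(j)\,\|q_e(t-j)-q_{e'}(t-j)\|\notag\\
&\le L_\ell\sum_{j,k\ge0}b(j)a(k)\,\|e(t-j-k)-e'(t-j-k)\|.\label{eq:infl}
\end{align}
The weights are summable and $\mathbb W$ is bounded, so $z_t$ is continuous in the product topology, and hence measurable.

\emph{Step 2: residue classes.}
View $V_N(\rve)$ as a function of the $N$ independent blocks
\[
(\rve(r+iN))_{i\in\Z},\qquad r=0,\dots,N-1 .
\]
Suppose that $e$ and $e'$ differ only in block $r$. For each pair $(j,k)$, exactly one $t\in\{0,\dots,N-1\}$ has $t-j-k\equiv r\pmod N$. For that $t$ the last norm in \eqref{eq:infl} is at most $2\|\rve\|_\infty$, and for the others it vanishes. Averaging \eqref{eq:infl} over $t$ therefore gives
\[
|V_N(e)-V_N(e')|\le\frac{2\|\rve\|_\infty L_\ell}{N}\sum_{j,k\ge0}b(j)a(k)=\frac{K_\theta}{N}.
\]
By Lemma~\ref{lem:bd},
\begin{equation}\label{eq:conc}
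\E e^{\lambda(\E V_N(\rve)-V_N(\rve))}\le e^{\lambda^2K_\theta^2/(8N)} .
\end{equation}

\emph{Step 3: the transient.}
By \eqref{eq:conv}, \eqref{eq:lip} and Assumption~\ref{as:loss}, almost surely
\begin{equation}\label{eq:trans}
|z_t(\rve)-\ell(\rvy(t),\hat\rvy_\theta(t|0))|
\le L_\ell L_{g,s}(\theta)C(\theta)R_\theta\,\tau(\theta)^t,\qquad t\ge0 .
\end{equation}
Steady states are unique, so shifting an input in time shifts its steady state. Thus $z_t(e)=z_0(e(\cdot+t))$, and $\E z_t(\rve)$ does not depend on $t$, because $\rve$ is i.i.d. Taking expectations in \eqref{eq:trans} and letting $t\to\infty$ shows that $\cL(\theta)$ exists and equals $\E V_N(\rve)$. Averaging \eqref{eq:trans} over $t=0,\dots,N-1$ gives $|V_N(\rve)-\hL(\theta)|\le D_\theta/N$. Consequently
\[
\cL(\theta)-\hL(\theta)\le\E V_N(\rve)-V_N(\rve)+D_\theta/N
\]
almost surely, and \eqref{eq:conc} finishes the proof.
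\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The loss is Lipschitz on a bounded set, hence bounded. Each $\ell(\rvy(t),\hat\rvy_\theta(t|0))$ is a continuous function of $\theta$ and finitely many observations. So $U=\lambda(\cL-\hL)$ is bounded and jointly measurable. Apply Lemma~\ref{lem:change} with $\psi$ equal to the bound of Lemma~\ref{lem:mgf}, and divide by $\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:orig}}]
(a) By (N1), $K_\theta\le2L_\ell BG_\theta$, so $\lambda^2K_\theta^2/(8N)\le\frac12\ln\widehat\Psi_1(\theta)$. By (N2) we may take $R_\theta=\|\hat s_\theta\|+2BL_v(\theta)/(1-\tau(\theta))$, and then $\lambda D_\theta/N=\frac12\ln\widehat\Psi_2(\theta)$. By Cauchy--Schwarz, the last logarithm in \eqref{eq:main} is at most
\[
\ln E_\pi\bigl(\widehat\Psi_1\widehat\Psi_2\bigr)^{1/2}
\le\tfrac12\ln E_\pi\widehat\Psi_1+\tfrac12\ln E_\pi\widehat\Psi_2 .
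\]

(b) Fix any $\bar e\in\mathbb W^\Z$. By \eqref{eq:fade} for $S_g$, the input $\bar x=x_{\bar e}$ satisfies $\|\rvx(t)-\bar x(t)\|\le B$, so an admissible input exists. For any admissible $\bar x$, \eqref{eq:conv} shows that $c_\theta$ is the limit, as $t_0\to-\infty$, of the state at time $0$ of the trajectory started from $\hat s_\theta$ at time $t_0$. Hence $c_\theta$ is measurable in $\theta$. By \eqref{eq:rob}, $\|\rvs_\theta(0)-c_\theta\|\le2BL_v(\theta)/(1-\tau(\theta))$ almost surely. Now repeat (a) with
\[
K_\theta\le2L_\ell B\max\{1,G_\theta\},\qquad
R_\theta=\|\hat s_\theta-c_\theta\|+\frac{2BL_v(\theta)}{1-\tau(\theta)} .\qedhere
\]
\end{proof}

\end{document}
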